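\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[nocompress]{cite}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
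\newcommand{\bw}{\bm{w}}
\newcommand{\bG}{\bm{G}}
\DeclareMathOperator{\tr}{tr}

\title{Bounded-coefficient approximations of every order yield\\ a spectrally accurate dual frame and a fast algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximations from the first $N$ elements of a frame are usually computed by regularizing an ill-conditioned linear system. We show that no such system has to be solved if the frame admits approximations with bounded coefficients at every algebraic order, smoothness being measured by the decay of expansion coefficients. For an arbitrary frame we prove that three statements are equivalent: such approximations exist; one fixed dual frame attains every order; a coarse-to-fine version of the classical frame algorithm attains every order with bounded coefficients. Given the Gram matrix and the inner products of the function, the whole algorithm costs about one product with the $N\times N$ Gram matrix, and errors of size $\epsilon$ in its steps add only $\cO(\epsilon)$ to its error bound. For the Fourier or Legendre basis of a cube, restricted to a measurable set compactly contained in it, the statements hold if and only if the set satisfies the measure density condition. On Lipschitz domains in any dimension $d$, a variant of the algorithm computes a Fourier extension of an $H^\sigma$ function with error $\cO(N^{-\sigma/d})$, for all $\sigma>d/2$ at once, from $\cO(N)$ equispaced samples in $\cO(N\log N)$ operations. The results are asymptotic and concern algebraic orders only.
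\end{abstract}

\noindent
\textbf{Keywords:} frames, dual frames, bounded coefficients, Fourier extension, multilevel iteration

\vspace{1pc}
\noindent
\textbf{AMS subject classifications:} 42C15, 41A25, 46E35, 65F22, 65T40

\section{Introduction}

Frames are easy to construct in many problems where good bases are not. For instance, restricting the Fourier or Legendre basis of a cube to an irregular subdomain always gives one. The price is redundancy. The Gram matrix of the first $N$ elements is badly conditioned, so approximations are computed with a regularized solver, typically a Truncated Singular Value Decomposition (TSVD) \cite{AH1,AH2,AH3}. This is accurate, but it takes $\cO(N^3)$ operations in general and its coefficients can be very large. Prompted by a question of Daubechies, Adcock and Seifi \cite{AS} removed the second defect. They showed that if an accurate approximation with small coefficients exists, then an adaptive truncation of the SVD finds one.

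Two questions remain. Which frames possess such approximations? And when they exist, is the ill-conditioned system needed to find them? In an orthonormal basis, one bounded linear rule gives the coefficients, and it is as accurate as the smoothness of the function permits. The usual substitute in a frame, the canonical dual expansion, can converge very slowly even for smooth functions \cite{AH1}. This is the reason for solving linear systems in the first place.

In this paper we show that the mere existence of bounded-coefficient approximations of every order is enough to recover these advantages of a basis. It implies that a good dual frame exists, and that approximations of the same order can be computed for the cost of one matrix--vector product. We also determine the domains on which the Fourier and Legendre frames have this property.

\subsection{Background}

Let $\Phi=\{\phi_n\}_{n\ge1}$ be a frame of a complex Hilbert space $\rH$. After rescaling, this means that
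\begin{equation}\label{frame}
A\nm{f}^2\le\sum_{n\ge1}|\ip{f}{\phi_n}|^2\le\nm{f}^2,\qquad\forall f\in\rH,
\end{equation}
for some $A>0$. Write $\cT\bz=\sum_n z_n\phi_n$. As in \cite{AH1,AS}, the data are the vector $\by=(\ip{f}{\phi_n})_{n\le N}$ and the Gram matrix $\bG_N=(\ip{\phi_n}{\phi_m})_{m,n\le N}$. The TSVD solution $\bx$ of $\bG_N\bx=\by$ with threshold $\epsilon$ satisfies
\begin{equation}\label{tsvd}
\nm{f-\cT\bx}\le\nm{f-\cT\bz}+\sqrt{\epsilon}\,\nm{\bz},\qquad\forall\bz\in\bbC^N,
\end{equation}
but $\nm{\bx}$ may be of order $\nm{f}/\sqrt\epsilon$. The two methods of \cite{AS} discard further singular values, depending on $f$, to enforce $\nm{\bx}\le c\sqrt N\nm{\by}$ or $\nm{\bx}\le c\nm{\by}$. They are analyzed through the \emph{$(a,\delta)$-stable approximation property}, namely the existence of $\bz\in\bbC^N$ with $\nm{\bz}\le a\nm{f}$ and $\nm{f-\cT\bz}\le\delta\nm{f}$.

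To discuss rates, we measure smoothness as one does in a basis. For $s\ge0$ let
\begin{equation}\label{norms}
\nm{\bz}_s^2=\sum_{n\ge1}n^{2s}|z_n|^2,\qquad\nm{f}_s=\inf\{\nm{\bz}_s:\cT\bz=f\}.
\end{equation}
For the Fourier and Legendre frames on a Lipschitz domain $\Omega\subset\bbR^d$, $\nm{f}_s$ is equivalent to the norm of $H^{sd}(\Omega)$. Truncating the best expansion of $f$ gives an error of at most $N^{-s}\nm{f}_s$. Its coefficients, however, are bounded only by $\nm{f}_s$, which can be far larger than $\nm{f}$. We call $\Phi$ \emph{stable of every order} if, for each $s$, an error $C_sN^{-s}\nm{f}_s$ can be achieved with coefficients of norm at most $C_s\nm{f}$. This is a pure existence statement, and the coefficients may depend on $f$, $N$ and $s$ in any way.

\subsection{New contributions}

Our main result, Theorem \ref{t:equiv}, holds for every frame. It says that stability of every order is equivalent to each of the following.
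\begin{itemize}[leftmargin=*]
\item \emph{There is a spectrally accurate dual frame.} That is, one sequence $\{\psi_n\}$ gives expansions $f=\sum_n\ip{f}{\psi_n}\phi_n$ whose coefficients have bounded norm and, for all $s$ at once, decay as fast as those of any other expansion, in the sense of \eqref{norms}.
\item \emph{A fixed iteration attains every order with bounded coefficients.} The iteration is
\[
\bx\leftarrow\bx+\by-\bG\bx,
\]
restricted to the first $N_j=\lfloor2^{-j^2}N\rfloor$ coordinates and followed by rescaling into the ball $\nm{\bx}\le c\nm{\by}$. It is applied $m_j\le2^{j(j-1)/2}$ times on level $j$, from the coarsest level to the finest. The numbers $m_j$ and $c$ depend on the frame only.
\end{itemize}
The iteration involves no linear solves, and $\sum_jm_jN_j<N$. For a frame that is stable of every order, its output satisfies
\begin{equation}\label{intro}
\nm{\bx}\le c\nm{\by},\qquad\nm{f-\cT\bx}\le C_sN^{-s}\nm{f}_s+C\epsilon,\qquad\forall s>0,
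\end{equation}
where $\epsilon$ bounds the error made in each step (Theorem \ref{t:error}). Compared with \cite{AS}, the SVD is replaced by the work of one matrix--vector product, the limiting accuracy is $\epsilon$ rather than $\sqrt\epsilon$, and one value of $c$ serves for all functions and orders.

This may be surprising, since the iteration is the classical frame algorithm \cite{DS}. With all frame elements present from the start, it converges to the canonical coefficients. The difference comes from admitting the elements gradually. The residual left by a coarse level is small, and it is smooth on the scale of the next level. In a frame that is stable of every order, such a residual can be nearly removed by a correction with \emph{small coefficients}. The iteration is slow, but its error is proportional to the size of the correction that is needed. So each level acts as a contraction.

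We then consider the Fourier and Legendre frames on a measurable set $\Omega$ compactly contained in a cube. Theorem \ref{t:geom} shows that they are stable of every order if and only if $\Omega$ satisfies the measure density condition. In that case $m_j=2^{j(j-1)/2}$ works for every $\Omega$. Otherwise the iteration attains no order $s>1/2$ uniformly in $f$, even if the coefficient bound is dropped. Finally, Theorem \ref{t:samples} treats the Fourier frame with equispaced samples, on a class of domains that includes all Lipschitz domains. It gives every order $s>1/2$ from $\cO(N)$ samples in $\cO(N\log N)$ operations, in any dimension.

\subsection{Remarks}

Fast solvers for univariate Fourier extension are given in \cite{Lyon,MH1}. For general planar domains, the algorithm of \cite{MH2} takes $\cO(N^2\log^2N)$ operations. It and its generalization \cite{AZ} rely on a low-rank structure that weakens as the dimension grows. Explicit extension schemes such as \cite{EFJ} are fast, but they have a fixed order and work with the geometry of a smooth boundary. Closest in spirit to our method is the incrementally weighted least squares of Copp\'e and Huybrechs \cite{CH}. It also proceeds from small to large $N$, but it solves a regularized system at each stage and is presented without analysis.

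Several of our tools are classical. A single step is a projected Landweber step \cite{Eicke}, and Lemma \ref{l:step} is the standard estimate for it \cite{BT}. Multilevel iterations for moment problems appear in \cite{SS}, and the idea of spending more steps on coarser levels is that of cascadic multigrid \cite{BD}. Extending the residual afresh on each level follows Wendland's analysis of multiscale kernel approximation \cite{Wendland}. Lemma \ref{l:linear} belongs to the theory of Hilbert couples (compare \cite{Ameur}) and is used here only as a tool. Lemma \ref{l:glue} is a Mittag-Leffler argument of the kind used in splitting theory \cite{Vogt}.

For the restricted frames, a spectrally accurate dual amounts to a Sobolev extension operator that does not depend on the order. Such operators were constructed by Stein \cite{Stein} for Lipschitz domains and by Rogers \cite{Rogers} for locally uniform domains. Under measure density alone, Shvartsman \cite{Shv} constructed operators of each finite order. Measure density is also known to be necessary for Sobolev extension domains \cite{HKT}, and an order-independent result for Whitney jets is proved in \cite{FJW}. Corollary \ref{c:ext} gives an order-independent operator, in the $L^2$ scale, for all bounded sets satisfying the measure density condition.

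Our results have limitations. The constants in \eqref{intro} may be very large. We report no experiments and do not claim that the method beats the TSVD at moderate $N$. We do not prove geometric convergence for analytic functions. And some useful frames are not stable of every order; see \S\ref{ss:aug}.

\section{Preliminaries}

We refer to \cite{Christensen} for frames and to \cite{BL} for interpolation. Sequences are written in bold, and $\bbC^N$ is identified with the sequences supported in $\{1,\dots,N\}$. By \eqref{frame}, $\cT:\ell^2\to\rH$ is surjective and $\nm{\cT}\le1$.

\subsection{Smoothness classes}

Let $\ell^2_s$ be the space of sequences with $\nm{\bz}_s<\infty$, and let $\cA^s=\cT(\ell^2_s)$. With the quotient norm \eqref{norms}, $\cA^s$ is a Hilbert space. The infimum in \eqref{norms} is attained, and $\nm{f}\le\nm{f}_s$. For real $\nu>0$, let $P_\nu$ set the entries with $n>\nu$ to zero. For $0\le s\le p$ we have
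\begin{equation}\label{basic}
\nm{\bz-P_\nu\bz}\le\nu^{-s}\nm{\bz}_s,\qquad\nm{P_\nu\bz}_p\le\nu^{p-s}\nm{\bz}_s,\qquad\nm{\bz}_s\le\nm{\bz}^{1-s/p}\nm{\bz}_p^{s/p}.
\end{equation}
By interpolation, an operator that is bounded on $\ell^2$ and $\ell^2_p$ is bounded on $\ell^2_s$ for $0\le s\le p$.

\subsection{Three properties of a frame}

\begin{definition}
The frame $\Phi$ is \emph{stable of every order} if for each integer $k\ge1$ there is a constant $C_k$ with the following property. For all $f\in\cA^k$ and $N\ge1$ there exists $\bz\in\bbC^N$ such that
\[
\nm{\bz}\le C_k\nm{f},\qquad\nm{f-\cT\bz}\le C_kN^{-k}\nm{f}_k.
\]
\end{definition}

\begin{definition}
The frame $\Phi$ is \emph{balanced}, with constants $a_k\ge1$, if for each integer $k\ge1$ every $f\in\cA^k$ has an expansion $f=\cT\bz$ with $\nm{\bz}\le a_k\nm{f}$ and $\nm{\bz}_k\le a_k\nm{f}_k$.
\end{definition}

Dual frames $\{\psi_n\}$ of $\Phi$ correspond to bounded linear maps $\cR:\rH\to\ell^2$ with $\cT\cR=I$, through $\cR f=(\ip{f}{\psi_n})_{n\ge1}$. The canonical dual corresponds to $\cT^*(\cT\cT^*)^{-1}$.

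\begin{definition}
A dual frame is \emph{spectrally accurate} if for each $s\ge0$ there is a constant $C_s$ such that $\nm{\cR f}_s\le C_s\nm{f}_s$ for all $f\in\cA^s$.
\end{definition}

\section{The cascadic frame algorithm}

\subsection{A single level}

Fix a \emph{radius} $M\in[0,\infty]$, and let $\Pi_M$ be the nearest-point map onto the ball $\nm{\bx}\le M$. For $\lambda>0$ let $\cK_\lambda=\{\bu:\bu=P_\lambda\bu,\ \nm{\bu}\le M\}$. A \emph{step at level $\lambda$} maps $\bx\in\cK_\lambda$ to
\begin{equation}\label{step}
\bx^+=\Pi_M\big(\bx+P_\lambda\cT^*(f-\cT\bx)\big)\in\cK_\lambda.
\end{equation}
For $\lambda\le N$ we have $P_\lambda\cT^*(f-\cT\bx)=P_\lambda(\by-\bG_N\bx)$. So a step needs one product with $\bG_{\lfloor\lambda\rfloor}$.

\begin{lemma}\label{l:step}
Let $\bx,\bu\in\cK_\lambda$, and let $\bar\bx$ be the result of $m\ge1$ steps at level $\lambda$ starting from $\bx$. Then
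\begin{align}
\nm{f-\cT\bx^+}^2+\nm{\bx^+-\bx}^2&\le\nm{f-\cT\bx}^2,\label{descent}\\
\nm{f-\cT\bar\bx}^2+m^{-1}\nm{\bar\bx-\bu}^2&\le\nm{f-\cT\bu}^2+m^{-1}\nm{\bx-\bu}^2.\label{msteps}
\end{align}
\end{lemma}

\begin{proof}
For $\bv=P_\lambda\bv$ let $J(\bv)=\nm{f-\cT\bv}^2+\nm{\bv-\bx}^2-\nm{\cT(\bv-\bx)}^2$. Up to an additive constant, $J(\bv)$ is the squared distance from $\bv$ to $\bx+P_\lambda\cT^*(f-\cT\bx)$. The nearest point of the convex set $\cK_\lambda$ is $\bx^+$, so $J(\bx^+)+\nm{\bx^+-\bu}^2\le J(\bu)$. Since $\nm{\cT P_\lambda}\le1$, this gives
\[
\nm{f-\cT\bx^+}^2+\nm{\bx^+-\bu}^2\le\nm{f-\cT\bu}^2+\nm{\bx-\bu}^2.
\]
Taking $\bu=\bx$ gives \eqref{descent}. Summing over $m$ steps, and using that the residual does not increase, gives \eqref{msteps}.
\end{proof}

We also allow \emph{$\epsilon$-perturbed} steps, in which a vector of norm at most $\epsilon$ is added to $\cT^*(f-\cT\bx)$ in \eqref{step}. For example, errors in $\by$ and $\bG_N$ of norm $\epsilon_1$ and $\epsilon_2$ are covered by $\epsilon=\epsilon_1+M\epsilon_2$. The map \eqref{step} is nonexpansive. Hence $m$ perturbed steps end within $m\epsilon$ of $m$ exact ones.

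\subsection{Method}

\begin{definition}
A \emph{schedule} is a sequence of integers $1\le m_j\le2^{j(j-1)/2}$, $j\ge1$. The \emph{standard} schedule is $m_j=2^{j(j-1)/2}$. Given $N$, let $J$ be the least integer $J\ge1$ with $2^{J^2}>N$. The \emph{Cascadic Frame Algorithm (CFA)} starts from $\bx=0$ and, for $j=J,J-1,\dots,1$, performs $m_j$ steps at level $2^{-j^2}N$. Its output is the last iterate $\bx\in\bbC^N$.
\end{definition}

The stage $j=J$ is empty and is included only for convenience. With $N_j=\lfloor2^{-j^2}N\rfloor$, every schedule satisfies
\begin{equation}\label{cost}
\sum_jm_jN_j\le N\sum_{j\ge1}2^{-j(j+1)/2}<N.
\end{equation}
Suppose that a step at level $n$ costs $W(n)$ operations, where $W(n)/n$ is nondecreasing. Then the CFA costs less than $W(N)$. It will be useful to write
\begin{equation}\label{scales}
\nu_j=2^{-j(j+1)}N.
\end{equation}
Thus $\nu_0=N$, stage $j$ has level $2^j\nu_j$, and $\nu_{j-1}=2^{2j}\nu_j$.

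\section{Examples}

\subsection{Fourier and Legendre frames}\label{ss:restricted}

Let $\Xi=[-1,1]^d$, and let $\Omega\subset[-\varrho,\varrho]^d$, $\varrho<1$, be a measurable set of positive measure. Let $\{\xi_n\}_{n\ge1}$ be either the Fourier basis $2^{-d/2}e^{i\pi\kappa\cdot t}$, $\kappa\in\bbZ^d$, or the orthonormal tensor Legendre basis of $L^2(\Xi)$, indexed by $\kappa\in\mathbb N_0^d$. We enumerate the indices $\kappa=\kappa(n)$ by nondecreasing $|\kappa|_\infty$, so that
\begin{equation}\label{order}
2^{-d}(1+|\kappa(n)|_\infty)^d\le n\le2^d(1+|\kappa(n)|_\infty)^d.
\end{equation}
The restrictions $\phi_n=\xi_n|_\Omega$ form a frame of $\rH=L^2(\Omega)$ with $A=1$. We write $F_{\bz}=\sum_nz_n\xi_n$, so that $\cT\bz=F_{\bz}|_\Omega$. The main example of \cite{AS} is the Legendre frame on $\Omega=(-1/2,1/2)$.

By Lemma \ref{l:sobolev} below, $\cA^s$ consists of the restrictions to $\Omega$ of functions in $H^{sd}(\bbR^d)$. For a Lipschitz domain this is $H^{sd}(\Omega)$. In the Fourier case $\bG_N$ is a submatrix of a multilevel Toeplitz matrix of order at most $3^dN$. Given its entries, $W(N)=\cO(N\log N)$.

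Write $Q(t,h)=t+[-h,h]^d$. The set $\Omega$ satisfies the \emph{measure density condition} if there is $\gamma>0$ such that
\begin{equation}\label{density}
|\Omega\cap Q(t,h)|\ge\gamma|Q(t,h)|\qquad\text{for almost every }t\in\Omega\text{ and all }0<h\le1.
\end{equation}
This allows fractal boundaries and inward cusps, and it excludes outward cusps. The set is \emph{plump} if there is $\gamma>0$ such that $\Omega\cap Q(t,h)$ contains a cube $Q(t',\gamma h)$ for all $t\in\Omega$ and $0<h\le1$. Lipschitz domains are plump, and plump sets satisfy the measure density condition.

\subsection{Pointwise samples}

Inner products over an irregular domain are expensive, so we also consider samples. Let $\Omega$ be plump and let $\Phi$ be the Fourier frame. If $s>1/2$ and $\bz\in\ell^2_s$, then $F_{\bz}$ is continuous. Its values on $\Omega$ depend only on $f=\cT\bz$, because every point of $\Omega$ is a limit of interior points. For an integer $L\ge1$ we may therefore define
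\[
\cS_Lf=\big((2/L)^{d/2}f(t)\big)_{t\in\Omega\cap(2/L)\bbZ^d}.
\]

\begin{definition}
Let $L_j$ be the least number in $\{1,2,4,\dots\}$ with $L_j\ge3\nu_{j-1}^{1/d}$. The \emph{sampled CFA} is the CFA with the standard schedule in which, at stage $j$, the pair $(f,\cT)$ in \eqref{step} is replaced by $(\cS_{L_j}f,\ \cS_{L_j}\cT P_\lambda)$, where $\lambda=2^{-j^2}N$.
\end{definition}

The grids are nested and the finest has at most $6^dN$ points. A step at a nonempty stage $j$ consists of two FFTs of size $L_j^d\le6^d\nu_{j-1}$ and some vector operations. Since $\sum_jm_j\nu_{j-1}<2N$, the total cost is $\cO(N\log N)$, with a constant depending only on $d$. The method sees $\Omega$ only through the list of grid points it contains.

\subsection{Augmented bases}\label{ss:aug}

Suppose that $\ker\cT$ is finite dimensional. Then a spectrally accurate dual exists if and only if $\ker\cT\subset\bigcap_s\ell^2_s$. Indeed, if this inclusion holds, the orthogonal projection onto $\ker\cT$ is bounded on every $\ell^2_s$, and the canonical dual will do. Conversely, given such a dual, $I-\cR\cT$ is a bounded projection onto $\ker\cT$. It maps the finitely supported sequences into $\bigcap_s\ell^2_s$, and their image is dense in $\ker\cT$, hence equal to it.

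The second example of \cite{AS} augments the Legendre basis of $L^2(0,1)$ with finitely many functions, among them $\log t$. The Legendre coefficients of $\log t$ do not decay rapidly, since $\log t$ is unbounded. By Theorem \ref{t:equiv}, this frame is not stable of every order. So no method with $\nm{\bx}\le c\nm{f}$ attains all the rates $N^{-s}\nm{f}_s$ uniformly in $f$.

\section{Theoretical analysis}

This section states the results. They are proved in \S\ref{s:proofs}.

\subsection{Main results}

\begin{theorem}\label{t:equiv}
For a frame $\Phi$ satisfying \eqref{frame}, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Phi$ is stable of every order.
\item $\Phi$ is balanced.
\item $\Phi$ has a spectrally accurate dual frame.
\item There are a schedule and constants $c$ and $C_s$ such that the output of the CFA with radius $M=c\nm{\by}$ satisfies $\nm{f-\cT\bx}\le C_sN^{-s}\nm{f}_s$ for all $s>0$, $f\in\cA^s$ and $N\ge1$.
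\end{enumerate}
\end{theorem}

Thus nonlinear approximations, chosen separately for each $f$, $N$ and order, can be replaced by one linear expansion. The next result is a more precise form of (d).

\begin{theorem}\label{t:error}
Let $\Phi$ be balanced, with constants $a_k$. There are a schedule and constants $c$, $C$ and $C_s$, depending only on $\Phi$ (and on $s$, for $C_s$), such that the following holds. Let $f\in\rH$, $N\ge1$, $M\in[0,\infty]$ and $s>0$, and let $\bx$ be the output of the CFA with $\epsilon$-perturbed steps. Then $\nm{\bx}\le M$ and
\begin{equation}\label{oracle}
\nm{f-\cT\bx}\le C\big(\nm{f-\cT\bz}+\epsilon\big)+C_sN^{-s}\nm{\bz}_s,\qquad\forall\bz\in\ell^2_s,\ \nm{\bz}\le M/2.
\end{equation}
If moreover $f\in\cA^s$ and $M\ge c\nm{\by}$, then
\begin{equation}\label{rate}
\nm{f-\cT\bx}\le C_sN^{-s}\nm{f}_s+C\epsilon.
\end{equation}
If $\log a_k=o(k^2)$, the schedule can be taken to be the standard one.
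\end{theorem}

The constants do not depend on $M$, so overestimating $c$ does not weaken \eqref{rate}. The choice $M=\infty$ is allowed. It gives a linear method, without a bound on the coefficients.

\subsection{Fourier and Legendre frames}

\begin{theorem}\label{t:geom}
Let $\Phi$ be the Fourier or Legendre frame on $\Omega$, as in \S\ref{ss:restricted}. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\Omega$ satisfies the measure density condition.
\item $\Phi$ has the properties listed in Theorem \ref{t:equiv}.
\item There are $s>1/2$, $C>0$ and a schedule such that, for each $f\in\cA^s$ and $N\ge1$, the CFA with some radius $M\in[0,\infty]$ satisfies $\nm{f-\cT\bx}\le CN^{-s}\nm{f}_s$.
\end{enumerate}
If these hold, one can take $a_k=(2k)^{C_\Omega k}$, and Theorem \ref{t:error} applies with the standard schedule.
\end{theorem}

Notice that (iii) asks for only one order and for no bound on the coefficients. For these frames, then, bounded-coefficient approximations are necessary for the success of the iteration as well as sufficient.

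\begin{corollary}\label{c:ext}
Let $\Omega\subset\bbR^d$ be bounded and measurable, with positive measure. Then \eqref{density} holds for some $\gamma>0$ if and only if there is a linear map $\mathcal E:L^2(\Omega)\to L^2(\bbR^d)$ such that $(\mathcal Ef)|_\Omega=f$ and $F\mapsto\mathcal E(F|_\Omega)$ is bounded on $H^\sigma(\bbR^d)$ for every $\sigma\ge0$.
\end{corollary}

\subsection{Pointwise samples}

\begin{theorem}\label{t:samples}
Let $\Phi$ be the Fourier frame on a plump set $\Omega$, as in \S\ref{ss:restricted}. There are constants $c$, $C$ and $C_s$, depending only on $\Omega$ (and on $s$, for $C_s$), such that the following holds. Let $s>1/2$, $f\in\cA^s$, $N\ge1$ and $c\nm{f}\le M\le\infty$. Then the output of the sampled CFA with $\epsilon$-perturbed steps satisfies $\nm{\bx}\le M$ and \eqref{rate}. The algorithm uses at most $6^dN$ samples and $\cO(N\log N)$ operations.
\end{theorem}

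On a Lipschitz domain the error is therefore at most $C_\sigma N^{-\sigma/d}\nm{f}_{H^\sigma(\Omega)}+C\epsilon$ for every $\sigma>d/2$. The algorithm does not depend on $\sigma$. Errors of size $2^{-d/2}\epsilon$ in the individual samples give $\epsilon$-perturbed steps. A finite radius requires an upper bound for $\nm{f}$.

\section{Proofs of the main results}\label{s:proofs}

\subsection{From bounded coefficients to a dual frame}

\begin{lemma}\label{l:balanced}
A frame that is stable of every order is balanced.
\end{lemma}

\begin{proof}
Fix $k$, and put $p=3k$ and $b=2^p\max\{C_p,1\}$. For $g\in\cA^p$ and real $\lambda\ge1$, the hypothesis with $N=\lfloor\lambda\rfloor$ gives $\bz=P_\lambda\bz$ with
\begin{equation}\label{hyp}
\nm{\bz}\le b\nm{g},\qquad\nm{g-\cT\bz}\le b\lambda^{-p}\nm{g}_p.
\end{equation}
Let $f\in\cA^k$ with $\nm{f}=1$, and write $\nm{f}_k=\nu^k$, where $\nu\ge1$. Choose $\bu$ with $\cT\bu=f$ and $\nm{\bu}_k=\nu^k$. By \eqref{basic}, the tail $\bu'=\bu-P_\nu\bu$ satisfies $\nm{\bu'}\le1$ and $\nm{\bu'}_k\le\nu^k$. Also $g_0=\cT P_\nu\bu=f-\cT\bu'$ satisfies $\nm{g_0}\le2$ and $\nm{g_0}_p\le\nu^p$.

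Define $\beta$ by $\beta^k=4b$, and let $\theta=2b\beta^{-p}$, so that $\theta\beta^{2k}=1/2$. We construct $g_j$ with
\[
\nm{g_j}\le2\theta^j,\qquad\nm{g_j}_p\le2\theta^j(\beta^{2j}\nu)^p.
\]
Given $g_j$, take $\bz_j$ from \eqref{hyp} with $\lambda=\beta^{2j+1}\nu$, and set $g_{j+1}=g_j-\cT\bz_j$. Then $\nm{\bz_j}\le2b\theta^j$ and $\nm{g_{j+1}}\le2b\beta^{-p}\theta^j=\theta^{j+1}$. Moreover
\[
\nm{g_{j+1}}_p\le\nm{g_j}_p+\lambda^p\nm{\bz_j}\le4b\theta^j\lambda^p=2\theta^{j+1}(\beta^{2j+2}\nu)^p,
\]
which completes the induction. Now $\nm{\bz_j}\le2b\,2^{-j}$ and $\nm{\bz_j}_k\le\lambda^k\nm{\bz_j}\le8b^22^{-j}\nu^k$. Hence $\bz=\bu'+\sum_{j\ge0}\bz_j$ satisfies $\cT\bz=f$, $\nm{\bz}\le1+4b$ and $\nm{\bz}_k\le(1+16b^2)\nm{f}_k$.
\end{proof}

Call a linear operator $E$ on $\ell^2$ a \emph{$k$-projection} if it is bounded on $\ell^2_s$ for $s=0,1,\dots,k$, satisfies $\cT E=\cT$, and vanishes on $\ker\cT$.

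\begin{lemma}\label{l:linear}
A balanced frame has a $k$-projection for every $k\ge1$.
\end{lemma}

\begin{proof}
Let $a=a_k$ and $V=\mathrm{span}\{\phi_1,\dots,\phi_N\}$, and fix coordinates on $V$. To each linear map $R:V\to\ell^2_k$ with $\cT Rv=v$, associate the Hermitian matrices $X_R$ and $Y_R$ defined by
\[
v^*X_Rv=\nm{Rv}^2-a^2\nm{v}^2,\qquad v^*Y_Rv=\nm{Rv}_k^2-a^2\nm{v}_k^2.
\]
Let $\mathcal C$ be the set of Hermitian pairs $(X,Y)$ with $X\succeq X_R$ and $Y\succeq Y_R$ for some such $R$. It is convex, since these maps $R$ form an affine set and the right-hand sides above are convex in $R$.

We claim that $(0,0)$ lies in the closure of $\mathcal C$. If not, there are Hermitian matrices $Z,Z'$ and $\eta>0$ with $\tr(ZX)+\tr(Z'Y)\ge\eta$ on $\mathcal C$. Adding positive semidefinite matrices preserves $\mathcal C$, so $Z,Z'\succeq0$. Two such matrices can be diagonalized by one congruence: first reduce $Z+Z'$ to an orthogonal projection, after which they commute. So there is a basis $\{v_i\}$ of $V$ with
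\[
Z=\sum_i\rho_iv_iv_i^*,\qquad Z'=\sum_i\rho_i'v_iv_i^*,\qquad\rho_i,\rho_i'\ge0.
\]
Define $Rv_i$ to be a balanced expansion of $v_i$, and extend $R$ linearly. Then $v_i^*X_Rv_i\le0$ and $v_i^*Y_Rv_i\le0$ for all $i$. Thus $\tr(ZX_R)+\tr(Z'Y_R)\le0$, a contradiction.

It follows that there is $R_N$ with $\cT R_Nv=v$, $\nm{R_Nv}\le2a\nm{v}$ and $\nm{R_Nv}_k\le2a\nm{v}_k$ on $V$. Along a subsequence, $R_N\phi_n$ converges weakly in $\ell^2_k$ for every $n$. For finitely supported $\bz$, let $E\bz$ be the weak limit of $R_N\cT\bz$. Then
\[
\cT E\bz=\cT\bz,\qquad\nm{E\bz}\le2a\nm{\cT\bz},\qquad\nm{E\bz}_k\le2a\nm{\bz}_k.
\]
Extending $E$ by continuity and interpolating gives a $k$-projection.
\end{proof}

\begin{lemma}\label{l:glue}
If $\Phi$ has a $k$-projection for every $k\ge1$, then it has a spectrally accurate dual frame.
\end{lemma}

\begin{proof}
Let $E$ be a $k$-projection. We first show that there is a $(k+1)$-projection $E'$ such that $E-E'$ has norm at most $2^{-k}$ on $\ell^2_s$ for $s=0,\dots,k-1$.

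Let $\Delta_i$ be the coordinate projection onto the indices $2^i\le n<2^{i+1}$, with $\Delta_i=0$ for $i<0$. For $l\in\bbZ$ let $D_l=\sum_i\Delta_{i+l}E\Delta_i$. Let $b$ bound the norms of $E$ on $\ell^2$ and $\ell^2_k$. On $\ell^2$, each block $\Delta_{i+l}E\Delta_i$ has norm at most $b\min\{1,2^{k(1-l)}\}$. For fixed $l$ the blocks have orthogonal domains and orthogonal ranges, so
\[
\nm{D_l}_{\ell^2_s\to\ell^2_s}\le b\,2^{s(l+1)}\min\{1,2^{k(1-l)}\},\qquad s\ge0.
\]
Hence $E^{>m}=\sum_{l>m}D_l$ converges in norm on $\ell^2_s$ for $0\le s\le k-1$, and tends to zero there as $m\to\infty$. The operator $E-E^{>m}$ is bounded on $\ell^2$. It has the same matrix as $\sum_{l\le m}D_l$, which converges in norm on $\ell^2_s$ for every $s>0$. So $E-E^{>m}$ is bounded on $\ell^2_s$ for all $s\ge0$.

Take any $(k+1)$-projection $\tilde E$ and set
\[
E'=\tilde E+(I-\tilde E)(E-E^{>m})\tilde E.
\]
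This is again a $(k+1)$-projection. Since $I-E$ and $I-\tilde E$ map into $\ker\cT$, we have $E\tilde E=E$ and $\tilde EE=\tilde E$. Therefore $E-E'=(I-\tilde E)E^{>m}\tilde E$, which is as small as required when $m$ is large.

Repeating this construction gives a sequence that converges in norm on $\ell^2_s$ for every integer $s\ge0$. Its limit $E_\infty$ is a $k$-projection for every $k$, and so is bounded on all $\ell^2_s$. Let $\cR=E_\infty\cT^*(\cT\cT^*)^{-1}$. Then $\cT\cR=I$ and $\cR\cT=E_\infty$. Thus $\nm{\cR f}_s\le C_s\nm{\bz}_s$ whenever $\cT\bz=f$, as required.
\end{proof}

\subsection{Analysis of the algorithm}

Let $\Phi$ be balanced. Fix $f\in\rH$, a radius $M$, and $\bz\in\ell^2$ with $\nm{\bz}\le M/2$. Put
\[
\tau(\nu)=\nm{f-\cT\bz}+\nm{\bz-P_\nu\bz}.
\]
This is nonincreasing in $\nu$, and it bounds $\nm{f-\cT P_\nu\bz}$. We say that $\bx\in\cK_\nu$ has \emph{defect at most $\delta$ at scale $\nu$ and order $p$} if there is a sequence $\bw$ with
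\begin{equation}\label{defect}
\cT\bw=\cT(P_\nu\bz-\bx),\qquad\nm{\bw}\le\delta,\qquad\nm{\bw}_p\le\nu^p\delta.
\end{equation}
By \eqref{basic}, the same then holds at every lower order. Also $\nm{f-\cT\bx}\le\delta+\tau(\nu)$. Note that $\bx$ need not be close to $P_\nu\bz$.

\begin{lemma}\label{l:stage}
Let $\bx$ have defect at most $\delta$ at scale $\nu$ and integer order $p\ge1$. Let $\beta\ge1$ and $1\le m\le\beta^{2p}$, and let $\bx'$ be the result of $m$ $\epsilon$-perturbed steps at level $\beta\nu$, starting from $\bx$. Then, at scale $\beta^2\nu$ and order $p$, the vector $\bx'$ has defect at most
\[
a_p\big(10\delta/\sqrt m+2\tau(\nu)+m\epsilon\big).
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau(\nu)$ and $\nu'=\beta^2\nu$, and let $\bw$ be as in \eqref{defect}. We first find a good comparison point near $\bx$. The vector $\bv=\bx+P_{\beta\nu}\bw$ satisfies
\begin{equation}\label{compare}
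f-\cT\bv=(f-\cT P_\nu\bz)+\cT(\bw-P_{\beta\nu}\bw),
\end{equation}
so $\nm{f-\cT\bv}\le\tau+\beta^{-p}\delta\le\tau+\delta/\sqrt m$. It may lie outside the ball. We therefore set
\[
\bu=(1-\theta)\bv+\theta P_\nu\bz,\qquad\theta=\frac{\delta}{\delta+M/2},
\]
with $\theta=0$ if $\delta=0$ or $M=\infty$. For finite $M$ we have $\nm{\bu}\le(1-\theta)(M+\delta)+\theta M/2=M$ and $\theta\nm{P_\nu\bz-\bx}\le3\theta M/2\le3\delta$. In all cases, then,
\[
\bu\in\cK_{\beta\nu},\qquad\nm{\bu-\bx}\le4\delta,\qquad\nm{f-\cT\bu}\le\tau+\delta/\sqrt m.
\]
Let $\bar\bx$ be the result of $m$ exact steps. By \eqref{msteps}, both $\nm{f-\cT\bar\bx}$ and $\nm{\bar\bx-\bu}/\sqrt m$ are at most $\tau+5\delta/\sqrt m$. Since $\nm{\bx'-\bar\bx}\le m\epsilon$, we obtain
\begin{equation}\label{after}
\nm{f-\cT\bx'}\le\tau+5\delta/\sqrt m+m\epsilon,\qquad\nm{\bx'-\bx}\le\sqrt m\,\tau+9\delta+m\epsilon.
\end{equation}

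Now consider $g=\cT(P_{\nu'}\bz-\bx')$. The first bound in \eqref{after} gives $\nm{g}\le2\tau+5\delta/\sqrt m+m\epsilon$. Also $g$ has the expansion $\bw+(P_{\nu'}-P_\nu)\bz+(\bx-\bx')$, whose last term is supported in $n\le\beta\nu$. By \eqref{basic} and the second bound in \eqref{after},
\[
(\nu')^{-p}\nm{g}_p\le\beta^{-2p}\delta+\tau+\beta^{-p}\big(\sqrt m\,\tau+9\delta+m\epsilon\big)\le2\tau+10\delta/\sqrt m+m\epsilon.
\]
A balanced expansion of $g$ is the required sequence in \eqref{defect}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:error}]
We choose a schedule and a nondecreasing sequence of integers $p_j\ge1$ such that
\begin{equation}\label{admissible}
m_j\le2^{2jp_j},\qquad\frac{\log m_j}{j}\to\infty,\qquad\frac{\log a_{p_j}}{\log m_j}\to0.
\end{equation}
If $\log a_k=o(k^2)$, take the standard schedule and $p_j=j$. In general, let $p_j\to\infty$ so slowly that $p_j\le(j-1)/2$ and $a_{p_j}\le2^j$ for large $j$, and take $m_j=\min\{2^{jp_j},2^{j(j-1)/2}\}$.

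Since $\nu_J<1$, the initial vector $\bx=0$ has defect $\delta_J=0$ at scale $\nu_J$ and any order. For $j=J,\dots,1$, apply Lemma \ref{l:stage} with $\nu=\nu_j$, $\beta=2^j$, $p=p_j$ and $m=m_j$. This is permitted because the orders do not increase as $j$ decreases. After stage $j$, the defect at scale $\nu_{j-1}$ is at most
\[
\delta_{j-1}=q_j\delta_j+a_{p_j}\big(2\tau(\nu_j)+m_j\epsilon\big),\qquad q_j=10a_{p_j}/\sqrt{m_j}.
\]
The output therefore satisfies
\begin{equation}\label{sum}
\nm{f-\cT\bx}\le\tau(N)+\sum_{j\ge1}\omega_j\big(2\tau(\nu_j)+m_j\epsilon\big),\qquad\omega_j=a_{p_j}q_1\cdots q_{j-1}.
\end{equation}
By \eqref{admissible}, $j^{-1}\log q_j\to-\infty$, and $a_{p_j}\le m_j\le2^{j^2}$ for large $j$. Hence $\omega_jm_j=\cO(2^{-\alpha j^2})$ for every $\alpha>0$. On the other hand, \eqref{basic} and \eqref{scales} give
\[
\tau(\nu_j)\le\nm{f-\cT\bz}+2^{sj(j+1)}N^{-s}\nm{\bz}_s.
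\]
Substituting this into \eqref{sum} proves \eqref{oracle}.

By Lemmas \ref{l:linear} and \ref{l:glue} there is a spectrally accurate dual $\cR$. Let $a=\nm{\cR}_{\rH\to\ell^2}$ and $c=4a^2$. For $f\in\cA^s$, put $\bz=\cR f$ and $\eta=\nm{\bz-P_N\bz}\le C_sN^{-s}\nm{f}_s$. Then
\[
\nm{f}^2=\ip{P_N\bz}{\by}+\ip{\cT(\bz-P_N\bz)}{f}\le(a\nm{\by}+\eta)\nm{f}.
\]
If $\eta\le\nm{f}/2$, then $\nm{\bz}\le a\nm{f}\le2a^2\nm{\by}\le M/2$, and \eqref{oracle} gives \eqref{rate}. Otherwise $\nm{f}<2\eta$, and \eqref{rate} follows from \eqref{oracle} applied to the zero sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:equiv}]
Lemma \ref{l:balanced} shows that (a) implies (b). Lemmas \ref{l:linear} and \ref{l:glue} show that (b) implies (c), and Theorem \ref{t:error} shows that (b) implies (d). If (c) holds, then $\bz=P_N\cR f$ gives (a). If (d) holds, then the output of the CFA gives (a), because $\nm{\by}\le\nm{f}$.
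\end{proof}

\subsection{Fourier and Legendre frames}

From now on $k\ge1$ is an integer and $r=dk$. The letter $K$ denotes constants bounded by $(2k)^{Ck}$, where $C$ depends only on $\Omega$, $\varrho$ and $d$. Its value may change from line to line. We write $|F|_{r,Q}^2=\sum_{|\alpha|=r}\nm{\partial^\alpha F}_{L^2(Q)}^2$, and we set $h_0=(1-\varrho)/2$ and $U=[-\varrho-h_0,\varrho+h_0]^d$. Fix a smooth function $\chi_0$ that equals one on $[-\varrho,\varrho]^d$ and is supported in the interior of $U$.

\begin{lemma}\label{l:sobolev}
We have $\nm{F_{\bz}}_{H^r(U)}\le K\nm{\bz}_k$. If $F_{\bz}$ belongs to $H^r(\Xi)$ and vanishes outside $U$, then $\nm{\bz}_k\le K(\nm{\bz}+|F_{\bz}|_{r,U})$. For every $s\ge0$, $\cA^s$ is the space of restrictions to $\Omega$ of functions in $H^{sd}(\bbR^d)$, and the two quotient norms are equivalent.
\end{lemma}

\begin{proof}
For the Fourier basis the two inequalities follow from Parseval's identity and \eqref{order}. For the Legendre basis, orthogonality of the associated Legendre functions gives, for polynomials $F_{\bz}$,
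\[
\int_\Xi|\partial^\alpha F_{\bz}|^2\prod_{i=1}^d(1-t_i^2)^{\alpha_i}\,dt=\sum_n|z_n|^2\prod_{i=1}^d\frac{(\kappa_i(n)+\alpha_i)!}{(\kappa_i(n)-\alpha_i)!},
\]
where a factor is zero if $\kappa_i<\alpha_i$. For $|\alpha|\le r$ the product on the right is at most $(1+|\kappa|_\infty)^{2r}$, and the weight on the left is at least $1/K$ on $U$. This gives the first inequality. If $\alpha$ is $r$ times the $i$th unit vector and $\kappa_i\ge2r$, the product is at least $(\kappa_i/2)^{2r}$. If $|\kappa(n)|_\infty<2r$, then $n^k\le K$. This gives the second inequality, since polynomials are dense in $H^r(\Xi)$.

Thus $\bz\mapsto\chi_0F_{\bz}$ is bounded from $\ell^2_s$ to $H^{sd}(\bbR^d)$ for integer $s\ge0$. The map taking $F$ to the coefficients of $\chi_0F$ is bounded in the other direction. By interpolation, both statements hold for all $s\ge0$, which proves the last claim.
\end{proof}

We use two standard facts on a cube $Q=Q(t,h)$. First, for $F\in H^r(Q)$ let $q$ be the polynomial of degree less than $r$ for which all derivatives of $F-q$ of order less than $r$ have mean zero. Repeated use of Poincar\'e's inequality, and the embedding of $H^d(Q)$ in $C(Q)$, give
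\begin{equation}\label{poincare}
h^{|\alpha|}\nm{\partial^\alpha(F-q)}_{L^2(Q)}+h^{d/2}\sup_Q|F-q|\le Kh^r|F|_{r,Q},\qquad|\alpha|\le r.
\end{equation}
Second, the Remez inequality of Brudnyi and Ganzburg \cite{BG} states that, for a polynomial $q$ of degree at most $r$ and a measurable set $B\subset Q$ of positive measure,
\begin{equation}\label{remez}
\sup_Q|q|\le(4d|Q|/|B|)^r\sup_B|q|.
\end{equation}

For $0<h\le h_0$, choose a maximal subset $\{t_i\}$ of $\Omega$ that is $h/4$-separated in the maximum norm, and let $Q_i=Q(t_i,h)$. These cubes lie in $U$ and cover the $h/2$-neighbourhood of $\Omega$. Their overlap is bounded in terms of $d$.

\begin{proof}[Proof of Theorem \ref{t:geom}]
\emph{(i) implies (ii).} After removing a null set, \eqref{density} holds at every point of $\Omega$. Let $Q=Q(t,h)$ with $t\in\Omega$ and $h\le1$, and let $F$ and $q$ be as in \eqref{poincare}. On at least half of $\Omega\cap Q$, $|q|^2$ is at most twice its mean over $\Omega\cap Q$. So \eqref{remez} gives $h^{d/2}\sup_Q|q|\le K\nm{q}_{L^2(\Omega\cap Q)}$. Markov's inequality gives $h^{|\alpha|}\sup_Q|\partial^\alpha q|\le r^{2|\alpha|}\sup_Q|q|$. Combining these with \eqref{poincare}, we get
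\begin{equation}\label{local}
h^{|\alpha|}\nm{\partial^\alpha F}_{L^2(Q)}\le K\big(\nm{F}_{L^2(\Omega\cap Q)}+h^r|F|_{r,Q}\big),\qquad|\alpha|\le r.
\end{equation}

Let $f\in\cA^k$ with $\nm{f}_k=1$, so that $0<\nm{f}\le1$. Choose $\bz$ with $\cT\bz=f$ and $\nm{\bz}_k=1$, and let $F=F_{\bz}$. Then $|F|_{r,U}\le K$. Set $h=h_0\nm{f}^{1/r}$. Let $\chi$ be the indicator function of the $h/4$-neighbourhood of $\Omega$, convolved $r$ times with the uniform probability density on $Q(0,h/(4r))$. Then $\chi=1$ on $\Omega$, $\chi$ vanishes outside the $h/2$-neighbourhood of $\Omega$, and $|\partial^\alpha\chi|\le(4r/h)^{|\alpha|}$ for $|\alpha|\le r$. Apply Leibniz's rule, and sum the squares of \eqref{local} over the cubes $Q_i$. This gives
\[
\nm{\chi F}_{L^2(\Xi)}+h^r|\chi F|_{r,U}\le K\big(\nm{f}+h^r\big)\le K\nm{f}.
\]
Since $h^{-r}\nm{f}=h_0^{-r}\le K$, Lemma \ref{l:sobolev} shows that the coefficients $\tilde\bz$ of $\chi F$ satisfy $\nm{\tilde\bz}\le K\nm{f}$ and $\nm{\tilde\bz}_k\le K$. Also $\cT\tilde\bz=f$. So $\Phi$ is balanced with $a_k=(2k)^{C_\Omega k}$. In particular $\log a_k=o(k^2)$.

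\emph{(ii) implies (iii).} This is part (d) of Theorem \ref{t:equiv}.

\emph{(iii) implies (i).} The functions $\xi_n$ are bounded on $[-\varrho,\varrho]^d$ by a constant $C_0$; for Legendre polynomials see \cite[Thm.~7.3.3]{Szego}. So a step at stage $j$ changes $\cT\bx$ on $\Omega$ by at most $C_0\sqrt{N_j}\nm{\bx^+-\bx}$ pointwise. By \eqref{descent}, the sum of $\nm{\bx^+-\bx}^2$ over all steps is at most $\nm{f}^2$. The Cauchy--Schwarz inequality and \eqref{cost} now show that, for any radius, the output satisfies
\begin{equation}\label{sup}
\sup_\Omega|\cT\bx|\le C_0\sqrt N\nm{f}.
\end{equation}

Let $t$ be a Lebesgue density point of $\Omega$, and put $\mu(h)=h^{-d}|\Omega\cap Q(t,h)|>0$. Fix a smooth function $0\le\zeta\le1$ that equals one on $Q(0,1/2)$ and vanishes outside $Q(0,1)$. For $0<h\le1$, let $f$ be the restriction to $\Omega$ of $\zeta((\cdot-t)/h)$. Then $\nm{f}^2\le\mu(h)h^d$, and $\nm{f}_s^2\le C_1h^{d-2sd}$ by Lemma \ref{l:sobolev}. Here and below the constants do not depend on $t$ or $h$.

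Suppose that $\mu(h)\le1/(4C_0^2)$, and take $N=\lfloor(4C_0^2\mu(h)h^d)^{-1}\rfloor\ge1$. By \eqref{sup}, $|\cT\bx|\le1/2$ on $\Omega$, whereas $f=1$ on $\Omega\cap Q(t,h/2)$. Therefore (iii) gives
\[
\tfrac14(h/2)^d\mu(h/2)\le\nm{f-\cT\bx}^2\le C^2C_1N^{-2s}h^{d-2sd}\le C_2\,\mu(h)^{2s}h^d.
\]
Since $2s>1$, there is $\gamma_0>0$ such that $\mu(h)\le\gamma_0$ implies $\mu(h/2)\le\mu(h)/2$. If $\mu(h)\le\gamma_0$ for some $h\le1$, it follows that $\mu(2^{-i}h)\to0$. This is impossible at a density point. Hence \eqref{density} holds with $\gamma=2^{-d}\gamma_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:ext}]
After scaling, $\Omega$ is as in \S\ref{ss:restricted}. If $\cR$ is a spectrally accurate dual of the Fourier frame, take $\mathcal Ef=\chi_0F_{\cR f}$. Conversely, given $\mathcal E$, the Fourier coefficients of $\chi_0\mathcal Ef$ define a spectrally accurate dual. In both directions the bounds follow from Lemma \ref{l:sobolev} and its proof. Now apply Theorem \ref{t:geom}.
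\end{proof}

\subsection{Pointwise samples}

\begin{lemma}\label{l:sampling}
Let $\Phi$ be the Fourier frame on a plump set $\Omega$. Let $L\ge1$ be an integer, $0<\nu\le(L/3)^d$ and $s>1/2$, and put $\Gamma_s=2^{(d+1)/2}/(1-2^{1/2-s})$. Then
\begin{equation}\label{alias}
\nm{\cS_L\cT P_\nu}\le1,\qquad\nm{\cS_L\cT(\bz-P_\nu\bz)}\le\Gamma_s\nu^{-s}\nm{\bz}_s.
\end{equation}
Moreover, every $g\in\cA^k$ satisfies
\begin{equation}\label{sampling}
\nm{g}\le K\big(\nm{\cS_Lg}+L^{-dk}\nm{g}_k\big).
\end{equation}
\end{lemma}

\begin{proof}
The discrete Parseval identity on the full grid in $[-1,1)^d$ gives
\[
\nm{\cS_L\cT\bz}^2\le\sum_{\rho\in(\bbZ/L\bbZ)^d}\Big|\sum_{n:\,\kappa(n)\equiv\rho}z_n\Big|^2.
\]
The frequencies $\kappa(n)$ with $n\le\lambda$ lie in a cube with at most $3\lambda^{1/d}$ integer points per side. Hence $\nm{\cS_L\cT P_\lambda}\le\lceil3\lambda^{1/d}/L\rceil^{d/2}$. This equals one for $\lambda=\nu$, and is at most $2^{(d+i+1)/2}$ for $\lambda=2^{i+1}\nu$. The part of $\bz$ with $2^i\nu<n\le2^{i+1}\nu$ has norm at most $(2^i\nu)^{-s}\nm{\bz}_s$. Summing over $i\ge0$ proves \eqref{alias}.

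For \eqref{sampling}, let $\gamma$ be the plumpness constant and $h=r/(\gamma L)$. If $h>h_0$, then $L^{-r}\ge1/K$ and the claim follows from $\nm{g}\le\nm{g}_k$. Otherwise let $F=F_{\bz}$, where $\cT\bz=g$ and $\nm{\bz}_k=\nm{g}_k$. Each set $\Omega\cap Q_i$ contains a cube of side $2r/L$, and so an $r\times\dots\times r$ block $B_i$ of grid points. The univariate Lagrange polynomials of this block are bounded on $Q_i$ by $(hL)^{r-1}\le K$. So the polynomial $q$ in \eqref{poincare} satisfies $\sup_{Q_i}|q|\le K\max_{B_i}|q|$. Using \eqref{poincare} twice, we get
\[
\nm{F}_{L^2(Q_i)}\le K\Big(L^{-d/2}\max_{B_i}|F|+L^{-r}|F|_{r,Q_i}\Big).
\]
Square, sum over $i$, and apply Lemma \ref{l:sobolev}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:samples}]
The sample and operation counts were verified after the definition of the algorithm. By Theorem \ref{t:geom} there is a spectrally accurate dual $\cR$. Let $c=2\nm{\cR}_{\rH\to\ell^2}$ and $\bz=\cR f$, so that $\cT\bz=f$ and $\nm{\bz}\le M/2$. We keep the definition \eqref{defect}, but now take $\tau(\nu)=\Gamma_s\nu^{-s}\nm{\bz}_s$.

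We repeat the proof of Lemma \ref{l:stage} for stage $j$, with $\nu=\nu_j$, $\beta=2^j$, $\nu'=\nu_{j-1}$, $p=j$, $m=m_j$ and $\cS=\cS_{L_j}$. Since $\nu'\le(L_j/3)^d$, \eqref{alias} applies at the scales $\nu$, $\beta\nu$ and $\nu'$. In particular Lemma \ref{l:step}, and the bound $m\epsilon$ for the effect of the perturbations, hold for the sampled steps.

Define $\bu$ as before, so that $\bu\in\cK_{\beta\nu}$ and $\nm{\bu-\bx}\le4\delta$. Applying $\cS$ to \eqref{compare}, and using \eqref{alias} and $\Gamma_p\le\Gamma_1$, gives $\nm{\cS(f-\cT\bu)}\le\tau+\Gamma_1\delta/\sqrt m$. So, in place of \eqref{after},
\[
\nm{\cS(f-\cT\bx')}\le\tau+(\Gamma_1+4)\delta/\sqrt m+m\epsilon,\qquad\nm{\bx'-\bx}\le\sqrt m\,\tau+(\Gamma_1+8)\delta+m\epsilon.
\]
For $g=\cT(P_{\nu'}\bz-\bx')$, the same two estimates as before show that
\[
\max\big\{\nm{\cS g},\ (\nu')^{-p}\nm{g}_p\big\}\le2\tau+(\Gamma_1+9)\delta/\sqrt m+m\epsilon.
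\]
Since $L_j^{-dp}\le(\nu')^{-p}$, \eqref{sampling} bounds $\nm{g}$ by $(2p)^{Cp}$ times the right-hand side. Now take a balanced expansion of $g$, for which $a_p=(2p)^{C_\Omega p}$. We obtain the conclusion of Lemma \ref{l:stage} with $a_p$ replaced by $(2p)^{C'p}$, where $C'$ depends only on $\Omega$.

These constants satisfy \eqref{admissible} for the standard schedule and $p_j=j$. Hence \eqref{sum} holds with the present $\tau$, and the sum is estimated as before. Since $\nm{\bz}_s\le C_s\nm{f}_s$, this gives \eqref{rate}.
\end{proof}

\end{document}
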